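# Identification of Regular Expressions from Uniform Examples: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The recovery of a union-free regular expression from a single example is considered. Brāzma showed that the expression can be found, up to rough equivalence, in cubic time, provided that the example is long and all its iterations are unfolded comparably many times. A short, self-contained proof of this theorem is given. It uses a new algorithm, which repeatedly cuts the example wherever a letter is followed by a smaller one and treats the pieces as letters. The proof performs the same operation on the unknown expression, and needs neither a preliminary normalization nor a periodicity lemma. The algorithm runs in time $O(N\log^2N)$ on an example of length $N$, and a variant runs in linear time. On long enough uniform examples its output depends only on the rough equivalence class of the expression.

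## 1 Introduction

Since the work of Gold [6] it has been known that positive examples do not suffice to identify all regular languages in the limit. The situation changes if the examples are representative and an approximate answer is accepted. In [3] Brāzma showed that one long, uniformly unfolded example reveals the loop structure of any regular expression without unions, and that this structure can be computed in cubic time.

The algorithm of [3] replaces periodic substrings by iterations, shortest periods first. Its analysis, which is given there as a sketch, has several layers. The expression is first standardized by shifting, expanding and simplifying its iterations, and one shift may force shifts of the enclosing iterations. A special order of unfolding is then introduced. Finally, a periodicity lemma is used to match each replacement made by the algorithm with one unfolding step. Later papers treat unambiguous expressions with a limited use of unions [5] and learning by pattern matching [4]. We know of no later proof of the theorem in its full generality.

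Closely related work comes from semigroup theory. The rules of rough equivalence are, in another notation, McCammond's identities for $\omega$-terms over aperiodic semigroups [8]. In [2, Theorem 5.3] Almeida, Costa and Zeitoun prove that two distinct terms in McCammond's normal form have no common unfolding in which all exponents are large enough. This could be turned into a learner by exhaustive search, but it rests on McCammond's normalization and on a series of synchronization lemmas for Lyndon words. We borrow from [2] only the definition of the languages $L_n$.

In this paper we choose an algorithm that never looks for a period longer than one letter. Whether it cuts the example at a given place depends only on the two adjacent letters. One round can therefore be imitated on the unknown expression by a short recursive definition, and the proof consists of checking this definition by structural induction.

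The method has clear predecessors. Repeated local parsing and renaming goes back to Mehlhorn, Sundar and Uhrig [9]. Cutting according to the order of adjacent letters is used in induced suffix sorting [10] and in the compression method of [11]. Imitating the compression of a word on its description, after pulling out the letters at the boundaries, is the idea of Jeż's recompression [7]. Our contribution is to carry this out for iterations using only the rules of rough equivalence. No result of these papers is needed.

Section 2 states the theorem and Section 3 proves it. Section 4 contains three short additions.

## 2 Definitions and the Main Theorem

A *$*$-expression*, or simply an *expression*, is a letter, a concatenation $AB$, or an iteration $A^*$, where $A$ and $B$ are expressions. An expression without iterations is a *word*. We write $|E|$ for the number of occurrences of letters in $E$.

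Bodies of iterations are thus nonempty. This convention is implicit in [3] and is necessary: $a^*$ and $a^*(\,)^*$ have the same examples, but the rules below do not connect them.

*Rough equivalence*, written $\sim$, is the equivalence generated by the following replacements of subexpressions:

1. $(A^*)^*\leftrightarrow A^*$;
2. $A^*A^*\leftrightarrow A^*$;
3. $A(BA)^*\leftrightarrow (AB)^*A$;
4. $A^*A\leftrightarrow A^*$;
5. $(A^k)^*\leftrightarrow A^*$, for $k\ge1$.

It is preserved when expressions are substituted for letters. Note that $AA^*\sim A(AA)^*\sim(AA)^*A\sim A^*A\sim A^*$. Let us call the positive integers and the symbol $*$ *exponents*, and agree that a sum involving $*$ equals $*$. Then for all exponents $e,f$,
$$A^eA^f\sim A^{e+f},\qquad (A^e)^*\sim A^*. \tag{1}$$

An *unfolding step* with the *factor* $f\ge0$ replaces one subexpression $A^*$ by $A^f$. A word obtained from $E$ by such steps is an *example* of $E$. It is *$c$-uniform* if the steps can be chosen so that their largest and smallest factors satisfy $f_{\max}\le c f_{\min}$.

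The following is Theorem 2 of [3], where the time bound is $O(|X|^3)$.

**Theorem 1** *There is an algorithm with the following properties. It runs in time $O(|X|\log^2|X|)$ on every word $X$. For every $*$-expression $E$ and every $c\ge1$ there is an integer $l$ such that, on each $c$-uniform example $X$ of $E$ with $|X|\ge l$, its output is roughly equivalent to $E$.*

Time is measured on a random access machine with words of logarithmic size. Rough equivalence extends to unions summand by summand, so running the algorithm on each example separately gives the corollary drawn in [3].

**Corollary 1** *A union $E_1\cup\dots\cup E_k$ of $*$-expressions can be identified up to rough equivalence from long enough $c$-uniform examples $X_1,\dots,X_k$ of its summands, in time $O(N\log^2N)$, where $N=\sum_i|X_i|$.*

In the proof it is convenient to bound the factors from below only. For $n\ge1$ put
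$$L_n(a)=\{a\},\qquad L_n(AB)=L_n(A)L_n(B),\qquad L_n(A^*)=\bigcup_{m\ge n}L_n(A)^m .$$
When a part of an expression is allowed to be empty, $L_n$ of the empty part consists of the empty word.

## 3 The Algorithm and Its Correctness

Let $\Gamma$ be a linearly ordered alphabet, possibly infinite. A *block* is an expression
$$Q=a_1^{e_1}\cdots a_s^{e_s},$$
where $s\ge1$, the $a_1<\dots<a_s$ are letters, and the $e_i$ are exponents. Let $\Gamma'$ be the alphabet with one letter $[Q]$ for each block $Q$. Over $\Gamma'$ the symbol $[Q]$ is indivisible, so stars inside the brackets do not count as iterations.

We order $\Gamma'$ lexicographically by the sequences $(a_1,e_1,\dots,a_s,e_s)$, placing $*$ after the integers and a proper prefix before its extensions. The construction can then be repeated. The input alphabet is given any fixed order.

A *descent* in a word is a place where a letter is followed by a strictly smaller one. One *round* with the threshold $t$ turns a word $X$ over $\Gamma$ into a word $R_t(X)$ over $\Gamma'$. It is the body of the loop in Figure 1. The algorithm of Theorem 1 is **FOLD**$(X,t)$ with $t=\lceil\log_2|X|\rceil$.

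```
procedure FOLD(X, t) return expression;
    repeat t times
        cut X into pieces at all its descents;
        in each piece, replace every maximal run a^k with k ≥ t by a*;
        replace each resulting block Q by the letter [Q];
    end;
    return X with every [Q] expanded to Q, at all levels;
end procedure;
```

Figure 1: Procedure **FOLD**

For instance, let $a<b$ and $t=3$, and take the example $(ab)^4b\,(ab)^5b\,(ab)^4b\,a$ of $((ab)^*b)^*a$.

- The first round gives $y^3z\,y^4z\,y^3z\,x$, where $x=[a]<y=[ab]<z=[ab^2]$.
- The second gives $uuuv$, where $v=[x]<u=[y^*z]$.
- The third gives $[u^*][v]$.

The output is $((ab)^*abb)^*a$, which differs from the original expression by one use of rule 4.

Let us first see how a round acts on a concatenation. Define the *join* $[S]\circ[P]$ of two letters of $\Gamma'$ as follows. If the last letter of $S$ is greater than the first letter of $P$, the join is the two-letter word $[S][P]$. Otherwise the two letters *fuse* into the single letter $[SP]$, where powers $a^ea^f$ of the same letter meeting at the junction are written $a^{e+f}$. More generally, for possibly empty $U$ and $V$, put
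$$U[S]\circ[P]V=U\,([S]\circ[P])\,V.$$

**Lemma 1** *Let $R_t(Y)$ end with $[S]$ and let $R_t(Z)$ begin with $[P]$. If all integer exponents in the blocks of $[S]\circ[P]$ are less than $t$, then $R_t(YZ)=R_t(Y)\circ R_t(Z)$.*

*Proof.* If there is a descent between $Y$ and $Z$, the pieces of $YZ$ are those of $Y$ followed by those of $Z$. Otherwise the two pieces at the junction merge. The runs stay the same, except that two runs of one letter may merge. If either has length at least $t$, both sides give the merged run the exponent $*$. If neither does, the join gives it the sum of their lengths. By hypothesis this sum is less than $t$, so $R_t$ does the same. ∎

Now we imitate a round on an expression $E$ over $\Gamma$. We define an expression $E'$ over $\Gamma'$ which begins and ends with a letter outside all iterations. Thus $E'$ is either one letter or has the form $[P]G[S]$, with $G$ possibly empty. Grouping concatenations from the left, put
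$$a'=[a],\qquad (AB)'=A'\circ B',$$
$$
(A^*)'=
\begin{cases}
[a^*] & \text{(i) if } A'=[a^e];\\[2pt]
[Q]\,[Q]^*\,[Q] & \text{(ii) if } A'=[Q] \text{ and } Q \text{ has at least two distinct letters};\\[2pt]
[P]\,(GJ)^*\,G\,[S] & \text{(iii) if } A'=[P]G[S], \text{ where } J=[S]\circ[P].
\end{cases}
$$
Every clause preserves the stated form. The definition mentions neither the example nor the threshold. For an expression $H$ over $\Gamma'$, let $\overline H$ be the result of substituting $Q$ for each letter $[Q]$.

**Lemma 2** *For every expression $E$:*

*(a) $\overline{E'}\sim E$;*

*(b) there is $d\ge3$ such that $R_t(X)\in L_{n-2}(E')$ whenever $n\ge t\ge d$ and $X\in L_n(E)$.*

*Proof.* Only finitely many joins $[S]\circ[P]$ are formed in constructing $E'$. Take $d\ge3$ greater than all integer exponents in their blocks, so that Lemma 1 applies to each of them when $t\ge d$. By (1), every join satisfies $\overline{[S]\circ[P]}\sim SP$.

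We use induction on $E$. Both claims are clear for a letter.

Let $E=AB$, and write $A'=U[S]$ and $B'=[P]V$. Then $\overline{E'}\sim\overline{A'}\;\overline{B'}\sim AB$. If $X=YZ$ with $Y\in L_n(A)$ and $Z\in L_n(B)$, then the induction hypothesis and Lemma 1 give
$$R_t(X)\in L_{n-2}(U)\,([S]\circ[P])\,L_{n-2}(V)=L_{n-2}(E').$$

Let $E=A^*$, and write $X=X_1\cdots X_m$ with $m\ge n$ and all $X_i\in L_n(A)$. By induction, $\overline{A'}\sim A$ and $R_t(X_i)\in L_{n-2}(A')$. We follow the three cases of the definition.

(i) Here $A\sim a^e$, so $A^*\sim a^*$ by (1). Each $X_i$ is a positive power of $a$. Hence $X=a^k$ with $k\ge m\ge t$, and $R_t(X)=[a^*]$.

(ii) Here $QQ^*Q\sim Q^*\sim A^*$ by (1). Each $X_i$ is a single piece, beginning with the least letter of $Q$ and ending with the greatest. Every junction is therefore a descent, and $R_t(X)=[Q]\,[Q]^{m-2}\,[Q]\in L_{n-2}(E')$.

(iii) Here $A\sim P\overline GS$. Rules 3 and 4 give
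$$\overline{E'}\sim P\,(\overline GSP)^*\,\overline GS\sim(P\overline GS)^*\,P\overline GS\sim A^* .$$
We have $R_t(X_i)=[P]Y_i[S]$ with $Y_i\in L_{n-2}(G)$. Applying Lemma 1 at each junction in turn, we get
$$R_t(X)=[P]\,(Y_1J)\cdots(Y_{m-1}J)\,Y_m\,[S]\in L_{n-2}(E').\qquad∎$$

It remains to see that repeating $E\mapsto E'$ removes all iterations. Define the *rank* of an expression to be a pair of nonnegative integers, compared lexicographically. A word has the rank $(0,0)$, and
$$
\operatorname{rk}(AB)=\max(\operatorname{rk}A,\operatorname{rk}B),\qquad
\operatorname{rk}(A^*)=
\begin{cases}(1,|A|)&\text{if $A$ is a word},\\ \operatorname{rk}A+(1,0)&\text{otherwise.}\end{cases}
$$
The rank records the nesting depth of the iterations and the greatest length of a body at that depth.

**Lemma 3** *If $E$ is a word, so is $E'$. Otherwise $\operatorname{rk}E'<\operatorname{rk}E$.*

*Proof.* The first claim is clear, and we prove the second by induction. A join changes only letters outside iterations, so $\operatorname{rk}((AB)')=\max(\operatorname{rk}A',\operatorname{rk}B')$. This settles concatenation.

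Let $E=A^*$. In case (i), $E'$ is a word. In cases (ii) and (iii), let $B$ be the new body, that is, $[Q]$ or $GJ$. Then $\operatorname{rk}B=\operatorname{rk}A'$ and $\operatorname{rk}E'=\operatorname{rk}(B^*)$. If $A$ is not a word, induction gives $\operatorname{rk}B<\operatorname{rk}A$, and hence $\operatorname{rk}(B^*)<\operatorname{rk}(A^*)$.

If $A=a_1\cdots a_k$ is a word, then so is $B$, and we need $|B|<k$. In case (ii), $|B|=1<k$. In case (iii), $|B|\le|A'|\le k$. Equality throughout would mean that no letters fuse in forming $A'$ or $J$. This would require $a_1>a_2>\dots>a_k>a_1$, which is impossible. ∎

We can now prove a statement more general than Theorem 1.

**Theorem 2** *For every $*$-expression $E$ there are an expression $F(E)\sim E$ and an integer $t_0$ such that* **FOLD**$(X,t)$ *returns $F(E)$ whenever $t\ge t_0$ and $X\in L_{2t}(E)$.*

*Proof.* Put $E_0=E$ and $E_{r+1}=E_r'$. Ranks cannot decrease forever, so by Lemma 3 some $E_q$ is a word. Let $F(E)$ be $E_q$ with its letters expanded at all levels. By Lemma 2(a), and since substitution preserves $\sim$, we have $F(E)\sim E$.

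Take $t_0$ greater than $2q$, than $|E_q|$, and than the constants $d$ of Lemma 2 for $E_0,\dots,E_{q-1}$. Let $t\ge t_0$ and $X\in L_{2t}(E)$. For $r\le q$ we have $2t-2r\ge t$, so Lemma 2(b) shows successively that the word after $r$ rounds lies in $L_{2t-2r}(E_r)$. After $q$ rounds it is therefore $E_q$ itself.

A round never lengthens a word, so all later rounds act on words shorter than $t$. They only add brackets, which the final expansion removes. The output is $F(E)$. ∎

*Proof of Theorem 1.* Let $X$ be a $c$-uniform example of $E$ of length $N>|E|$, and let $t=\lceil\log_2N\rceil$. Let $h$ be the nesting depth of iterations in $E$, and put $M=\max(1,f_{\max})$. Give the weight $M^j$ to each occurrence of a letter lying under $j$ iterations. No step in the unfolding of $X$ increases the total weight, so
$$N\le|E|\,M^h. \tag{2}$$
If $f_{\min}<2t$, this gives $N\le|E|\,(2c\lceil\log_2N\rceil)^h$, which is false for large $N$. Hence there is $l$ such that $N\ge l$ implies both $f_{\min}\ge2t$ and $t\ge t_0$.

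For $f\ge2t$ we have $L_{2t}(A^f)\subseteq L_{2t}(A^*)$, so none of the unfolding steps enlarges $L_{2t}$. Thus $X\in L_{2t}(E)$. By Theorem 2 the output is $F(E)\sim E$.

For the time bound, represent the letters of the current word by their numbers in increasing order. A round scans the word, merge-sorts its blocks to number them, and stores a table of the blocks. The blocks have total length $O(N)$, and the cost of a comparison is at most proportional to the length of the block it outputs. So each level of merging takes time $O(N)$, and a round takes time $O(N\log N)$. The final expansion visits each position of each intermediate word at most once. The total time is $O(tN\log N)=O(N\log^2N)$ on every input. ∎

## 4 Generalizations and a Faster Algorithm

Theorem 3 of [3] strengthens the main theorem in two ways: it admits more examples, and it gives the output in a standard form. Our algorithm has both properties, with a standard form of its own.

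First, let $\phi$ be a polynomial, and call an example *$\phi$-uniform* if $f_{\max}\le\phi(f_{\min})$. If $f_{\min}<2t$, then (2) again bounds $N$ by a polynomial in $\log N$. The proof of Theorem 1 therefore gives the following.

**Corollary 2** *For every $E$ and $\phi$, the algorithm returns $F(E)$ on all long enough $\phi$-uniform examples of $E$.*

Second, the output is a canonical representative of the rough equivalence class.

**Corollary 3** *$D\sim E$ if and only if $F(D)=F(E)$.*

*Proof.* If $F(D)=F(E)$, then $D\sim F(D)=F(E)\sim E$. For the converse we may assume that $D$ and $E$ differ by one use of a rule. Fix $n$, and take $U\in L_n(A)$ and, for rule 3, $V\in L_n(B)$. The languages $L_n$ of the two sides of rules 1–5 share, respectively, the words
$$U^{n^2},\quad U^{2n},\quad (UV)^nU,\quad U^{n+1},\quad U^{kn}.$$
Sharing a word is preserved by concatenation and iteration, so $L_n(D)\cap L_n(E)\neq\emptyset$. Take $n=2t$ with $t$ large, and apply Theorem 2 to a common word. ∎

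The expression $F(E)$ need not coincide with the standard form of [3]. However, any other computable choice of one representative from each class can be obtained from $F(E)$, at a cost independent of the example.

Finally, the correctness proof works for any fixed order on each new alphabet. A different choice saves the logarithmic factors.

**Theorem 3** *If each $\Gamma'$ is given the reverse of the lexicographic order, then Theorem 1 and Corollaries 2 and 3 remain true, and over a fixed input alphabet the algorithm can be implemented in time $O(|X|)$.*

*Proof.* Suppose that a piece of a word $Y$, other than the last, is a single letter $b$. The next piece begins with a letter $a<b$. In the reversed order there is no descent between the names of these two pieces, so the next round puts them together. Thus every letter of $R_t(R_t(Y))$, except possibly the last, covers at least two letters of $Y$. It follows that
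$$|R_t(R_t(Y))|-1\le\tfrac12(|Y|-1),$$
and so the intermediate words have total length $O(|X|+t)=O(|X|)$.

Strings of total length $O(m)$ over an integer alphabet of size $O(m)$ can be sorted lexicographically in time $O(m)$ [1, Section 3.2]. With this method in place of merge sort, each round takes time linear in the length of its input. The final expansion takes time linear in the total length of the intermediate words. ∎

## 5 Conclusions and Future Research

The identification theorem follows from three facts about the map $E\mapsto E'$: it respects rough equivalence, it follows one round of the algorithm, and it lowers the rank. The argument concerns the procedure **FOLD**, and makes no claim about the particular procedures of [3].

We have not estimated the required length $l$ or tested the algorithm experimentally. It would be useful to bound $l$ in terms of $|E|$ and $c$. It would also be interesting to know whether the method can be adapted to examples in which a few iterations have small factors, the case that [3] studies by experiment.
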